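# The critical root for iterated Huber-skip estimation of explosive autoregressions

Claude

*Autonomous unpublished manuscript*

**Summary** The iterated Huber-skip estimator deletes observations with large residuals, refits by least squares and repeats. We ask whether it repairs a slowly converging initial estimator when the regressor is explosive. For a Gaussian first order autoregression with known scale, no intercept and no outliers, the answer changes at an explicit critical root. Suppose the iteration starts from least squares on the first half of the sample. With a fixed cut-off $c$, the change occurs where $\log\rho\,\log n$ passes an explicit constant $\kappa(c)$. With the cut-off $(2\log n)^{1/2}$ and a fixed root, it occurs at $\rho\approx1.211$. Strictly below these values, the fixed point has the least squares rate and an asymptotically normal t-statistic. Strictly above them, the iteration stops with almost all of the second half of the sample declared outlying. Both statements follow from general upper and lower bounds on the initial error that iteration can remove.

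**Keywords** Explosive autoregression; Iterated Huber-skip; Large deviations; Spurious fixed points.

## 1 Introduction

We study the fixed points reached by iterating the 1-step Huber-skip estimator. Berenguer-Rico, Johansen & Nielsen (2019), BJN19 below, develop an empirical process theory for the 1-step estimator. Their theory admits slowly converging initial estimators, and it admits explosive regressors. Together, these features raise a question that appears to be new: with an explosive regressor, does iteration repair a slow start? We answer it for the Gaussian first order autoregression.

### 1.1 The setup

Let $y_i=\rho x_i+\varepsilon_i$, where $x_i=y_{i-1}$ and the innovations are standard normal. The root $\rho>1$ is either fixed or mildly explosive in the sense of Phillips & Magdalinos (2007). Given an initial estimator $\hat\rho_0$ and a cut-off $c$, compute

$$\hat\rho_{m+1}=\Big\{\sum_{i=1}^n x_i^2\,1_{(|y_i-x_i\hat\rho_m|\le c)}\Big\}^{-1}\sum_{i=1}^n x_iy_i\,1_{(|y_i-x_i\hat\rho_m|\le c)} \tag{1.1}$$

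until the value no longer changes.

Each new observation improves the precision of least squares by a factor $\rho$. An estimator whose error is $\rho^D$ times the least squares rate is therefore $D$ observations behind. We call $D$ its *deficit*. Such an estimator deletes roughly the last $D$ observations, and the iteration has to win these back in order of time.

This can go wrong. When $\rho=2$, the least squares forecast error has a standard deviation close to 2, however long the sample. The next good observation may then be rejected, and the later ones tend to lie further still from the fitted line.

### 1.2 Fixed points of the iteration

We find an explicit function $\Lambda$ of $\rho$ and $c$ with two properties. If $\Lambda\to\infty$, the iteration removes deficits up to $e^{(1-\epsilon)\Lambda}$, subject to a weak consistency condition. Conversely, no starting value within distance one of $\rho$ has its deficit reduced by more than $n^\epsilon e^\Lambda$. Both statements hold with probability tending to one. The argument has three parts.

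First, the moment generating function of the Huber-skip score is minimized at the same point for every observation. This gives an exponential inequality for the event that a step fails to reduce the error. It holds for any predetermined scalar regressor.

Second, the map (1.1) is discontinuous and not monotone, so it could jump across a spurious fixed point. We therefore construct traps that cannot be crossed, and show that they occur at the same exponential rate.

Third, a trap is directed at errors of one sign. That sign is revealed before the rare part of the trap is observed. This allows all starting values to be treated at once.

### 1.3 Applications

The iteration computes a stationary point of the skip criterion of Huber (1964). A single reweighting step does not improve the rate of the initial estimator, see He & Portnoy (1992). Iteration with smooth weights was considered by Dollinger & Staudte (1991). The closest work is Johansen & Nielsen (2013), who prove tightness of the iterates and expand the fixed point. Jiao & Nielsen (2017) allow varying cut-offs and Jiao (2026) treats instrumental variables. In these three papers the regressors are not explosive, and the initial estimator misses the least squares rate by less than a factor $n^{1/4}$. Cavaliere & Georgiev (2013) study a related iteration for nonstationary autoregressions with infinite variance.

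For explosive roots, least squares is treated by Anderson (1959) and Phillips & Magdalinos (2007), and adaptive estimation by Koul & Pflug (1990). Montanari & Saeed (2026) study local minima of redescending criteria when there are many regressors. Here, spurious fixed points arise with a single regressor.

We apply the theory to two initial estimators. One is least squares on the first half of the sample, an ingredient of the split-half algorithm of Hendry et al. (2008). The other is the robust median of the ratios $y_i/y_{i-1}$, due to Hurwicz (1950). We consider fixed cut-offs, and also the cut-offs of Johansen & Nielsen (2016) that fix the expected number of falsely detected outliers.

### 1.4 Outline

Section 2 gives the model and defines the deficit. Section 3 presents the exponential inequality and the function $\Lambda$. Section 4 has the main results: recovery, stalling and the resulting critical roots. The longer proofs are in Appendices A and B.

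## 2 The model and the iteration

The data satisfy

$$y_i=\rho x_i+\varepsilon_i,\qquad x_i=y_{i-1},\qquad i=1,\dots,n,\qquad y_0=\varepsilon_0. \tag{2.1}$$

The scale is known and set to one; Remark 4.3 covers an estimated scale. The root and the cut-off are deterministic and may depend on $n$.

**Assumption 2.1.** *The innovations $\varepsilon_0,\dots,\varepsilon_n$ are independent standard normal. For constants $\bar\rho$ and $c_0>0$, we have $1<\rho\le\bar\rho$ and $c\ge c_0$. Moreover, $n\log\rho\to\infty$.*

Let $\mathcal F_i=\sigma(\varepsilon_0,\dots,\varepsilon_i)$. Write $\varepsilon$ for a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Define

$$k=1/\log\rho,\quad N=\rho^{-n}/k,\quad \chi(z)=z1_{(|z|\le c)},\quad \psi=\mathsf P(|\varepsilon|\le c),\quad \tau=\mathsf E\chi(\varepsilon)^2 .$$

The regressor grows by a factor $e$ over $k$ observations, and $N$ is the least squares rate.

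In terms of the errors $b_m=\hat\rho_m-\rho$, the iteration reads $b_{m+1}=T(b_m)$, where

$$T(b)=\frac{\sum_{i\in S(b)}x_i\varepsilon_i}{\sum_{i\in S(b)}x_i^2},\qquad S(b)=\{1\le i\le n:|\varepsilon_i-x_ib|\le c\}. \tag{2.2}$$

We set $T(b)=b$ if the denominator vanishes. A step with $T(b)\ne b$ strictly reduces $\sum_i\min\{(\varepsilon_i-x_ib)^2,c^2\}$. As there are finitely many subsets, the iteration stops at a fixed point $b_\infty$.

**Definition 2.1.** *The **deficit** of an error $b$ is $D(b)=k\log\max(1,|b|/N)$. An initial estimator has **exponent** $\nu\in(0,1]$ if $b_0=\mathrm o_{\mathsf P}(k^{-1/2})$ and $\log D(b_0)/\log n\to\nu$ in probability.*

**Lemma 2.1.** *Suppose Assumption 2.1 holds.*

*(a) Least squares on the first $\lfloor n/2\rfloor$ observations has $D(b_0)=n/2+\mathrm O_{\mathsf P}(k)$ and exponent $1$.*

*(b) If $k\log n=\mathrm o(n^{1/2})$, the median of the ratios $y_i/x_i$ has exponent $1/2$, and $n^{-1/2}D(b_0)$ converges in distribution to $|\varepsilon|$.*

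## 3 Techniques for analysis of the iteration

At a fixed point, the marked and weighted sum $\sum_i x_ib\,\chi(\varepsilon_i-x_ib)$ is zero. The identity $\varphi(t+z)e^{tz}=\varphi(z)e^{-t^2/2}$ gives

$$\mathsf g(t)=\mathsf Ee^{t\chi(\varepsilon-t)}=\mathsf P(|\varepsilon-t|>c)+\psi e^{-t^2/2},\qquad \mathsf E\{\chi(\varepsilon-t)e^{t\chi(\varepsilon-t)}\}=0. \tag{3.1}$$

The second equation shows that $\theta\mapsto\mathsf Ee^{\theta t\chi(\varepsilon-t)}$ is minimized at $\theta=1$, whatever the value of $t$. Define the even functions

$$\ell(t)=-\log\mathsf g(t),\qquad \omega(t)=\min(t^2,c^4/t^2).$$

The next inequality uses an exponential supermartingale, in the manner of Freedman (1975). It does not require the autoregressive structure.

**Lemma 3.1.** *Let $x_i$ be scalar regressors and let $\mathcal F_i$ be any filtration such that $x_i,\varepsilon_{i-1}$ are $\mathcal F_{i-1}$ measurable, while $\varepsilon_i$ is standard normal and independent of $\mathcal F_{i-1}$. Let $c\ge c_0$. There is a constant $C_0$, depending only on $c_0$, such that for all $a,d>0$ and $0<\delta\le1$,*

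$$\mathsf P\Big\{|T(b)|\ge a\text{ for some }a\le|b|\le(1+\delta)a,\quad \sum_{i=1}^n(\ell-C_0\delta\omega)(x_ia)\ge d\Big\}\le4e^{-d}.$$

In model (2.1), the values $|x_ia|$ are close to a geometric sequence. The relevant exponent is therefore

$$\Lambda=\min_{u>0}\sum_{j\in\mathbb Z}\ell(u\rho^j). \tag{3.2}$$

The sum is continuous in $u$ by Lemma A.1, and it is unchanged when $u$ is replaced by $\rho u$. Hence the minimum is attained at some $u^*\in[1,\rho]$.

Throughout, $C$ denotes positive constants that depend only on $c_0$ and $\bar\rho$.

**Lemma 3.2.** *Let $1<\rho\le\bar\rho$ and $c\ge c_0$.*

*(a) $kc^2/C\le\Lambda\le Ckc^2$.*

*(b) $|\Lambda-k\kappa(c)|\le Cc^2$, where $\kappa(c)=\int_0^\infty\ell(t)t^{-1}dt$ is positive and continuous in $c$.*

*(c) If $\rho$ is fixed and $c\to\infty$, then $2\Lambda/c^2$ converges to the strictly decreasing function*

$$J(\rho)=q-\frac{\rho+1}{\rho-1}(1-\rho^{-q})^2,\qquad q=\Big\lfloor\frac{\log(1+\rho)}{\log\rho}\Big\rfloor. \tag{3.3}$$

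## 4 Recovery and stalling

### 4.1 Recovery of the least squares rate

In the following, the initial estimator may depend on the whole sample.

**Theorem 4.1.** *Suppose Assumption 2.1 holds, that $\Lambda\to\infty$ and that $b_0=\mathrm o_{\mathsf P}(ck^{-1/2})$. Suppose $\mathsf P\{D(b_0)\le e^{(1-\epsilon)\Lambda}\}\to1$ for some $0<\epsilon<1$. Then*

$$b_\infty=\frac{\sum_{i=1}^nx_i\varepsilon_i1_{(|\varepsilon_i|\le c)}}{\tau\sum_{i=1}^nx_i^2}+\mathrm o_{\mathsf P}(N),\qquad \Big(\tau\sum_{i=1}^nx_i^2\Big)^{1/2}b_\infty\xrightarrow{\mathsf D}\mathsf N(0,1). \tag{4.1}$$

*In particular, $b_\infty=\mathrm O_{\mathsf P}(N)$.*

**Remark 4.1.** The expansion has the form found by Johansen & Nielsen (2013) for non-explosive regressors. It does not follow from BJN19, for two reasons. Their neighbourhoods correspond to deficits below $(k/4)\log n$. Also, although their regressors may be explosive, their weights must have bounded average fourth moments. For the Huber-skip weights $n^{1/2}Nx_i$, this average is of order $n/k$ and diverges.

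### 4.2 Stalling

The converse is uniform in the starting value.

**Theorem 4.2.** *Suppose Assumption 2.1 holds and let $\epsilon>0$. With probability tending to one, simultaneously for all starting values $|b_0|\le1$,*

$$\inf_{m\ge0}D(b_m)\ge D(b_0)-n^\epsilon e^\Lambda .$$

### 4.3 Critical roots

We say that the iteration *recovers* if (4.1) holds. We say that it *stalls* if $\inf_mD(b_m)\ge\{1-\mathrm o_{\mathsf P}(1)\}D(b_0)$ and the last $\{1-\mathrm o_{\mathsf P}(1)\}D(b_0)$ observations are deleted at every step.

**Theorem 4.3.** *Suppose Assumption 2.1 holds and the initial estimator has exponent $\nu$. The iteration recovers if $\liminf\Lambda/\log n>\nu$, and it stalls if $\limsup\Lambda/\log n<\nu$.*

*Proof.* In the first case, Theorem 4.1 applies with a small $\epsilon$. In the second case, $n^\epsilon e^\Lambda=\mathrm o_{\mathsf P}\{D(b_0)\}$ for small $\epsilon$, so Theorem 4.2 bounds the deficits. Further, $\Lambda\le\log n$ for large $n$, and $D(b_0)\le D(1)=n+\mathrm o(n)$ with probability tending to one. The statement about deletions then follows from Lemma B.1(c). □

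Lemma 3.2(b, c) now gives two corollaries.

**Corollary 4.1.** *Fixed cut-off. Suppose Assumption 2.1 holds, $c$ is fixed and the initial estimator has exponent $\nu$. The iteration recovers if $\limsup(\log\rho\log n)<\kappa(c)/\nu$. It stalls if $\liminf(\log\rho\log n)>\kappa(c)/\nu$, and so for every fixed $\rho>1$.*

**Corollary 4.2.** *Fixed root. Suppose Assumption 2.1 holds, $\rho$ is fixed, $c^2/(2\log n)\to\alpha\in(0,\infty)$ and the initial estimator has exponent $\nu$. The iteration recovers if $\alpha J(\rho)>\nu$, and it stalls if $\alpha J(\rho)<\nu$.*

**Example 4.1.** Numerical integration gives $\kappa(1.96)\approx0.60$ and $\kappa(2.58)\approx1.05$. With $c=1.96$, the critical root is about $1+0.6/\log n$ for the half-sample start, and about $1+1.2/\log n$ for the median of ratios.

**Example 4.2.** Choose $c$ so that $n\mathsf P(|\varepsilon|>c)$ is constant, which gives $\alpha=1$.

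(a) For the half-sample start, the critical root solves $J(\rho)=1$. Here $q=4$, and the equation is
$$(\rho+1)(1-\rho^{-4})^2=3(\rho-1),\qquad \rho\approx1.211 .$$
Above this root, a rule designed to delete a bounded number of good observations deletes at least $n/2-\mathrm o_{\mathsf P}(n)$ of them.

(b) For the median of ratios, the critical root solves $J(\rho)=1/2$. Here $q=2$ and $\rho\approx1.453$.

(c) The growth factor 2, used as an example in BJN19, has $J(2)=1/4$. Exponents below $1/4$ lead to recovery and exponents above $1/4$ lead to stalling.

**Remark 4.2.** An estimator with error $\mathrm O_{\mathsf P}(N)$ has deficit $\mathrm O_{\mathsf P}(k)$, so Theorem 4.1 applies to it whenever $\Lambda\to\infty$. A good fixed point therefore exists even when the iteration stalls in Example 4.2. It can be reached from any start with $b_0=\mathrm o_{\mathsf P}(k^{-1/2})$. First iterate with the cut-off $\log n$, for which $\Lambda/\log n\to\infty$. Then continue with the desired cut-off.

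**Remark 4.3.** Suppose the scale $\sigma$ is unknown. Take an $n^{1/2}$-consistent estimator $\tilde\sigma$, round it to a multiple of $n^{-1/2}$ as in Le Cam's discretization, and use the cut-off $\tilde\sigma c$ in every step. With probability arbitrarily close to one, $\tilde\sigma c/\sigma$ equals one of finitely many deterministic sequences $c\{1+\mathrm O(n^{-1/2})\}$. The theorems apply to each sequence. The critical values agree, and the expansions in (4.1) differ by $\mathrm o_{\mathsf P}(N)$. Both corollaries therefore continue to hold for the data divided by $\sigma$.

## 5 Concluding remarks

In the explosive Gaussian autoregression, the limit of the Huber-skip iteration can depend on the initial estimator, even if that estimator converges exponentially fast and there are no outliers. The decisive comparison is between the deficit and $e^\Lambda$. Since $\Lambda$ is of order $c^2/\log\rho$, the cut-off must be chosen with the growth of the regressor in mind.

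The boundary case $\Lambda/\log n\to\nu$ is not settled here. Nor do we treat additional regressors, or re-estimation of the scale at each step. The constants rest on the Gaussian identity (3.1), and other distributions would need a separate analysis.

## A Auxiliary results

We often use that $\sum_{j\ge0}\rho^{-j}$ and $\sum_{j\ge0}\rho^{-2j}$ lie between $k/2$ and $Ck$. We also use the Mills ratio bound $\varphi(z)\le(1+|z|)\Phi(z)$.

### A.1 Bounds on the rate function

**Lemma A.1.** *For $t,u>0$:*

*(a) $t\varphi(t-c)\min(1,tc)+t^2e^{-t^2/2}\le C\omega(t)\mathsf g(t)$;*

*(b) $|t\dot\ell(t)|\le C\omega(t)$ and $0\le\ell(t)\le C\omega(t)$;*

*(c) $\ell(t)\ge\frac12\min\{t,(c-t)_+\}^2-\log2$, and $\ell(t)\ge t^2/C$ if $t\le c/2$;*

*(d) the sums $\sum_{j\le0}\ell(u\rho^j)$ and $\sum_{j\le0}\omega(u\rho^j)$ lie between $k\min(u,c)^2/C$ and $Ck\min(u,c)^2$.*

*The constants in (a)–(c) depend only on $c_0$.*

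*Proof.* (a) If $t\ge2c$, then $\mathsf g(t)\ge1/2$ and the left side is at most $C/t^2$. If $t\le2c$, then $\omega(t)\ge t^2/16$, and $\mathsf g(t)\ge\psi e^{-t^2/2}$ handles the second term. For $t\le c/4$, the first term is at most $t^2c\varphi(c/2)\le Ct^2e^{-t^2/2}$. For $c/4\le t\le2c$, it is at most $t(1+c)\Phi(t-c)\le Ct^2\mathsf g(t)$.

(b) Since $\dot{\mathsf g}(t)=\varphi(t-c)(1-e^{-2tc})-\psi te^{-t^2/2}$, part (a) bounds $\dot\ell$. Integration from $0$ or from $\infty$, where $\ell$ vanishes, gives the upper bound on $\ell$. For the lower bound,

$$\ell(t)\ge1-\mathsf g(t)=e^{-t^2/2}\int_{-c}^c\{\cosh(tz)-1\}\varphi(z)dz\ge\tfrac12\tau t^2e^{-t^2/2}. \tag{A.1}$$

(c) The first claim follows from $\mathsf g(t)\le e^{-(c-t)_+^2/2}+e^{-t^2/2}$. It implies the second claim for $2\le t\le c/2$, while (A.1) covers $t\le2$.

(d) Sum the bounds in (b) and (c) as geometric series. □

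*Proof of Lemma 3.2.* (a) Apply Lemma A.1(d) with $u=u^*\rho^j$ and let $j\to\infty$.

(b) In the variable $\log t$, the sum in (3.2) is $k$ times a Riemann sum for $\kappa(c)$ with mesh $1/k$. It differs from $k\kappa(c)$ by at most $\int_0^\infty|\dot\ell(t)|dt\le Cc^2$. Positivity of $\kappa$ follows from (A.1), and continuity from dominated convergence.

(c) Let $h(s)=\min\{s,(1-s)_+\}^2$ and $J^*=\inf_{u>0}\sum_jh(u\rho^j)$. Apply Lemma A.1(c) to the terms of (3.2) with $c/U\le u\rho^j\le c$, where $U>1$. This gives

$$\Lambda\ge c^2J^*/2-Ckc^2/U^2-(1+k\log U)\log2 .$$

Letting $c\to\infty$ and then $U\to\infty$ shows $\liminf2\Lambda/c^2\ge J^*$. Conversely, $\mathsf g(t)\ge\max\{\Phi(t-c),\psi e^{-t^2/2}\}$ gives $\limsup2c^{-2}\ell(cs)\le h(s)$. Since $c^{-2}\ell(cs)\le C\min(s^2,s^{-2})$, Fatou's lemma gives $\limsup2\Lambda/c^2\le J^*$.

The minimum in $h(s)$ is its first entry exactly when $s\le1/2$. Shifting the index $j$ therefore gives

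$$J^*=\inf_{u>0}\Big\{\frac{u^2}{\rho^2-1}+\sum_{j\ge0}(1-u\rho^j)_+^2\Big\}.$$

The expression in braces is convex and differentiable in $u$, and strictly decreasing in $\rho$. For $u\rho^{q-1}\le1\le u\rho^q$ it equals

$$\frac{\rho^{2q}}{\rho^2-1}u^2-2\,\frac{\rho^q-1}{\rho-1}u+q .$$

This quadratic is stationary at $u=(1+\rho)(1-\rho^{-q})\rho^{-q}$. That point is in the stated range because $\rho^q\le1+\rho<\rho^{q+1}$. The value there is (3.3). □

### A.2 The exponential inequality

*Proof of Lemma 3.1.* 1. *Reduction.* Let $t_i=x_ia$ and $b=sa$ with $1\le s\le1+\delta$. If $\pm T(b)\ge a$, then $\sum_iG_\pm(\varepsilon_i,t_i)\ge0$, where

$$G_\pm(z,t)=\sup_{1\le s\le1+\delta}t(\pm z-t)1_{(|z-st|\le c)} .$$

Negative $b$ is treated by changing the sign of each $\varepsilon_i$. We show that

$$M_\pm(t)=\mathsf Ee^{G_\pm(\varepsilon,t)}\le\exp\{-\ell(t)+C_0\delta\omega(t)\}. \tag{A.2}$$

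Then $\exp\sum_{i\le j}\{G_\pm(\varepsilon_i,t_i)+(\ell-C_0\delta\omega)(t_i)\}$ is a supermartingale in $j$. The Markov inequality gives the bound $e^{-d}$ for each of the four sign combinations. As $M_\pm$ is even, we may take $t>0$.

2. *Comparison of the signs.* Let $f(z)=e^{t(z-t)}-1$. Let $I_\cup$ and $I_\cap$ be the union and the intersection over $s$ of the intervals $[st-c,st+c]$. Then

$$M_\pm(t)-1=\int_{\pm I_\cup}f_+\varphi-\int_{\pm I_\cap}f_-\varphi .$$

Each of $I_\cup,I_\cap$ is empty or has a positive midpoint. The functions $f_+$ and $-f_-$ are non-decreasing. Hence $M_-\le M_+$.

3. *The boundary terms.* For $\delta=0$ we have $M_+=\mathsf g$. For $z\ge t$ we have $f(z)\varphi(z)\le te^{-t^2/2}(z-t)\varphi(z-t)\le te^{-t^2/2}$. For $z\ge t-c$ we have $f_-(z)\le\min(1,tc)$. Thus

$$M_+(t)-\mathsf g(t)\le\delta t^2e^{-t^2/2}+\int_t^{(1+\delta)t}\min(1,vc)\varphi(v-c)dv .$$

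On the range of integration, $\omega(v)\le4\omega(t)$, and $\mathsf g(v)\le\mathsf g(t)e^{C\delta\omega(t)}$ by Lemma A.1(b). By Lemma A.1(a), the right side is then at most $\mathsf g(t)\,C\delta\omega(t)e^{C\delta\omega(t)}$. Since $1+xe^x\le e^{2x}$ for $x\ge0$, (A.2) follows. □

### A.3 The regressor and the initial estimators

Write $x_i=\rho^iW_i$, where $W_i=\sum_{l<i}\rho^{-l-1}\varepsilon_l$.

**Lemma A.2.** *Suppose Assumption 2.1 holds. Let $p$ be integers with $p/k\to\infty$ and $(n-p)/k\to\infty$.*

*(a) The variable $k^{-1/2}W_p$ is centred normal with variance in $[1/C,1]$ for large $n$. Moreover,*
$$\mathsf E\sum_{i\le j}x_i^2\le Ck^2\rho^{2j},\qquad\max_i|W_i|=\mathrm O_{\mathsf P}(k^{1/2}),\qquad\max_{i>p}|W_i-W_p|=\mathrm O_{\mathsf P}(k^{1/2}\rho^{-p}).$$

*(b) $N^2\sum_ix_i^2$ and its reciprocal are $\mathrm O_{\mathsf P}(1)$, and $(\sum_ix_i^2)^{-1/2}\sum_ix_i\varepsilon_i$ is asymptotically standard normal. If $kc^2\to\infty$, so is $(\tau\sum_ix_i^2)^{-1/2}\sum_ix_i\chi(\varepsilon_i)$.*

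*Proof.* (a) Use $\mathsf{Var}\,W_i=(1-\rho^{-2i})/(\rho^2-1)$ and Kolmogorov's inequality.

(b) Let $\bar x_i=W_p\rho^i1_{(i>p)}$. Then $\mathsf EN^2\sum_i(x_i-\bar x_i)^2\le C(\rho^{2p-2n}+\rho^{-2p})\to0$. So $x_i$ can be replaced by $\bar x_i$ in the sums of squares and in the martingales. The first claim now follows from (a).

The variable $W_p$ is independent of $\varepsilon_i$ for $i>p$, so the first statistic becomes exactly standard normal. For the second, pass to subsequences along which $k\to\infty$ or $c\to\infty$. Use Lyapunov's theorem in the former case, and $\mathsf E\{\chi(\varepsilon)-\varepsilon\}^2\to0$ in the latter. □

*Proof of Lemma 2.1.* (a) Lemma A.2(b), applied to the half sample, gives $|b_0|=k^{-1}\rho^{-n/2}\exp\{\mathrm O_{\mathsf P}(1)\}$.

(b) Here $b_0$ is the median of the ratios $\varepsilon_i/x_i$. Their signs are independent and symmetric; let $Z$ be the sum of the signs. Normality of $\varepsilon_i$ and $W_i$ shows that, with probability tending to one, $n^{-3}\le\rho^i|\varepsilon_i/x_i|\le n^3$ for all $i$.

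Among the ratios with the sign of $Z$, ordered by absolute value, the median has rank $|Z|/2+\mathrm O(1)$. Counting backwards from $n$, the strong law shows that $|Z|\{1+\mathrm o_{\mathsf P}(1)\}$ indices are needed to collect that many ratios of this sign. Order statistics are monotone in the data, so

$$D(b_0)=|Z|\{1+\mathrm o_{\mathsf P}(1)\}+\mathrm O_{\mathsf P}(k\log n).$$

The central limit theorem for $Z$ completes the proof. □

## B Proofs of the main results

### B.1 Recovery

*Proof of Theorem 4.1.* 1. *Preliminaries.* Choose a deterministic $\bar b=\mathrm o(ck^{-1/2})$ with $D(\bar b)\le e^{(1-\epsilon)\Lambda}$ and $\mathsf P(|b_0|\le\bar b)\to1$. Since $N=\mathrm o(ck^{-1/2})$ and $k\le C\Lambda$, we can arrange that $\bar b/N\to\infty$.

Take $p$ as in Lemma A.2, with $p/k$ growing so slowly that $\rho^p\bar bk^{1/2}/c\to0$. For $M\ge1$ and $0<\delta\le1/2$, let $\mathcal G_M$ be the event

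$$M^{-1}\le k^{-1/2}|W_p|\le M,\qquad\sum_{i\le p}x_i^2\le Mk^2\rho^{2p},\qquad\max_{i>p}|W_i/W_p-1|\le\delta .$$

For each $\delta$, $\liminf_n\mathsf P(\mathcal G_M)$ tends to one as $M\to\infty$.

2. *The exponent in Lemma 3.1.* For $0<a\le\bar b$, put $u=a|W_p|\rho^n$ and $\Lambda_u=\sum_{j\le0}\ell(u\rho^j)$. On $\mathcal G_M$, Lemma A.1(b, d) gives

$$\sum_{i=1}^n(\ell-C_0\delta\omega)(x_ia)\ge(1-C\delta)\Lambda_u-CM^2a^2k^2\rho^{2p}.$$

The last term accounts for the indices $i\le p$. By the choice of $p$, it is $\mathrm o\{k\min(u,c)^2\}$ and hence $\mathrm o(\Lambda_u)$, uniformly in $a$. Fix $\delta$ so small that the right side exceeds $(1-\epsilon/4)\Lambda_u$ for large $n$.

If $u\ge Uc$, then $\Lambda_u\ge\Lambda-Ckc^2/U^2\ge(1-\epsilon/4)\Lambda$ for a large fixed $U$. If $u\le Uc$, then $\Lambda_u\ge ku^2/(CU^2)\ge(a/N)^2/(CU^2M^2)$. Thus, on $\mathcal G_M$,

$$\sum_{i=1}^n(\ell-C_0\delta\omega)(x_ia)\ge\min\{(1-\epsilon/2)\Lambda,\ (a/N)^2/C_M\},$$

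where $C_M$ does not depend on $n$ or $a$.

3. *The outer region.* Let $A\ge1$. Apply Lemma 3.1 at the points $AN(1+\delta)^r\le\bar b$, $r=0,1,\dots$. There are at most $C\delta^{-1}e^{(1-\epsilon)\Lambda}$ of these. On $\mathcal G_M$ we obtain

$$|T(b)|<|b|\qquad\text{for all }AN\le|b|\le\bar b, \tag{B.1}$$

except on an event of probability at most

$$C\delta^{-1}e^{-\epsilon\Lambda/2}+4\sum_{r\ge0}\exp\{-A^2(1+\delta)^{2r}/C_M\}.$$

This is arbitrarily small for large $A$ and $n$.

4. *The inner region.* Let $|b|\le AN$. The numerator of $T(b)$ differs from $\sum_ix_i\chi(\varepsilon_i)=\mathrm O_{\mathsf P}(N^{-1})$ by at most

$$\sum_i|x_i\varepsilon_i|1_{(||\varepsilon_i|-c|\le AN|x_i|)} .$$

This sum has expectation at most $CAN\,\mathsf E\sum_ix_i^2\le CA/N$.

Next, $N\max_i|x_i|=\mathrm O_{\mathsf P}(k^{-1/2})=\mathrm o_{\mathsf P}(c)$. So, with probability tending to one, all observations with $|\varepsilon_i|\le c/2$ are retained. By Chebyshev's inequality, at least $k/C$ of the last $\lceil k\rceil$ observations are of this kind, except with probability $C/(kc^2)\to0$. On $\mathcal G_M$, the denominator of $T(b)$ is then at least $(CM^2N^2)^{-1}$.

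It follows that $\sup_{|b|\le AN}|T(b)|=\mathrm O_{\mathsf P}(N)=\mathrm o_{\mathsf P}(\bar b)$. Combine this with (B.1). With probability arbitrarily close to one, $T$ maps $[-\bar b,\bar b]$ into itself, and all its fixed points there satisfy $|b|<AN$. Hence $b_\infty=\mathrm O_{\mathsf P}(N)$.

5. *Linearization.* The function $\bar\chi(z)=z-\chi(z)$ is non-decreasing. Therefore

$$Z_n(v)=N\sum_ix_i\{\bar\chi(\varepsilon_i-Nx_iv)-\bar\chi(\varepsilon_i)\}$$

is non-increasing in $v$. For any fixed $M'$, uniformly in $|t|\le M'k^{-1/2}$,

$$\mathsf E\bar\chi(\varepsilon-t)=-\{1-\tau+\mathrm o(1)\}t,\qquad\mathsf E\{\bar\chi(\varepsilon-t)-\bar\chi(\varepsilon)\}^2=\mathrm o(1).$$

Indeed, the first expectation vanishes at $t=0$ and has derivative $-\int\bar\chi(z)(z+t)\varphi(z+t)dz$, which equals $-(1-\tau)$ at $t=0$. Both claims follow along subsequences with $k\to\infty$, where $t\to0$. They also follow along subsequences with $c\to\infty$, where $t$ is bounded.

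Taking conditional means and variances gives $Z_n(v)=-(1-\tau)vN^2\sum_ix_i^2+\mathrm o_{\mathsf P}(1)$ for each $v$. By monotonicity, this holds uniformly on compact sets. With $v=b_\infty/N$, the fixed point equation becomes

$$0=N\sum_ix_i\chi(\varepsilon_i-x_ib_\infty)=N\sum_ix_i\chi(\varepsilon_i)-\tau vN^2\sum_ix_i^2+\mathrm o_{\mathsf P}(1).$$

Lemma A.2(b) now gives (4.1). □

### B.2 Bounds on a single step

If $\Lambda>\log n$, Theorem 4.2 is trivial, because $D(1)=n+k\log k\le n^{1+\epsilon}$ for large $n$. From now on we assume $\Lambda\le\log n$ and that $n$ is large. Put

$$L=\log n,\qquad B=\lceil L^3\rceil,\qquad V=n^{10},\qquad W=W_B .$$

Then $kc^2\le CL$, and $\rho^B\ge\exp(L^2/C)$ exceeds every fixed power of $n$.

**Lemma B.1.** *There is an event $\mathcal G$, with probability tending to one, on which:*

*(a) $\max_i|\varepsilon_i|\le L$, $|W|\ge1/n$, $\max_i|W_i|\le n$ and $\max_{i>B}|W_i/W-1|\le1/n$;*

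*(b) $|T(b)|\ge|b|/V$ for all $b$, and $|x_jT(b)|\ge n^{-9}$ whenever $S(b)$ has a largest element $j$;*

*(c) if $D(b)>0$, then $S(b)$ contains no $i>\max\{B,\,n-D(b)+B\}$.*

*Proof.* (a) Use Lemma A.2(a) and the normal tail bound.

(b) Each observation is retained for $b$ in an interval. Hence, as $b$ varies, the sum

$$\sum_{i<j,\ i\in S(b)}(x_i/x_j)\varepsilon_i \tag{B.2}$$

takes at most $4n$ values. These values are determined by $\mathcal F_{j-1}$. With probability at least $1-4/n$, for every $j$, the distance from $-\varepsilon_j$ to these values is at least $n^{-3}$.

The standard deviations $\sigma_j$ of $x_j$ increase with $j$. With probability tending to one, $n^{-2}\le|x_j|/\sigma_j\le L$ for all $j$, so that $\sum_{i\le j}x_i^2\le n^6x_j^2$. For $j=\max S(b)$, these bounds give $|x_jT(b)|\ge n^{-9}$. Since $|x_jb|\le L+c\le n$, they also give $|T(b)|\ge|b|/V$. If $S(b)$ is empty, then $T(b)=b$.

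(c) For such $i$, part (a) gives $|x_ib|\ge\rho^B/(2nk)>L+c$. □

### B.3 Traps

Block $r\ge1$ consists of the indices $(2r-1)B<i\le(2r+1)B$. For this block define

$$a_r=u^*\rho^{-2rB}/W,\qquad t_i=u^*\rho^{i-2rB},\qquad\tilde t_i=x_ia_r=t_iW_i/W .$$

The $t_i$ are deterministic and $\sum_i\ell(t_i)\le\Lambda$. In the coordinate $v=b/a_r$, the map $T$ becomes

$$\mathcal T(v)=\sum_{i\in S}\tilde t_i\varepsilon_i\Big/\sum_{i\in S}\tilde t_i^2,\qquad S=\{i:|\varepsilon_i-v\tilde t_i|\le c\}.$$

On $\mathcal G$ we have three facts, which are used without further mention:

- inside the block, $|\tilde t_i/t_i-1|\le1/n$;
- the sum of $|\tilde t_i|$ over indices before the block is at most $n^{-100}$;
- no index after the block is retained when $|v|\ge1$.

**Lemma B.2.** *There is a deterministic $\pi_n=e^{-\Lambda-\mathrm o(L)}$ such that, for each block $r$ within the sample, there are events $\mathcal E_r^+,\mathcal E_r^-\in\mathcal F_{(2r+1)B}$ with the following properties.*

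*(a) On $\mathcal G\cap\mathcal E_r^\pm$, any iteration with $\pm b_m/a_r\in[1,V]$ has $|b_{m'}|\ge|a_r|$ for all $m'\ge m$.*

*(b) If a sign $\zeta$ is determined by the innovations with $t_i<1/n$, then $\mathsf P(\mathcal E_r^\zeta\mid\mathcal F_{(2r-1)B})\ge\pi_n$.*

*Proof.* 1. *Change of measure.* All probabilities are conditional on $\mathcal F_{(2r-1)B}$. All bounds are uniform in $r$ and in the conditioning variables.

We construct a law $\mathsf Q^+$ under which the innovations are independent. Only those in the block with $t_i\ge1/n$ may have their distribution changed. We also construct an event $\mathcal E_r^+$ that satisfies (a) and

$$\mathsf Q^+(\mathcal E_r^+)\ge3/4,\qquad d\mathsf Q^+/d\mathsf P\le e^{\Lambda+\mathrm o(L)}\ \text{ on }\mathcal E_r^+ . \tag{B.3}$$

The construction uses only that the $\tilde t_i$ are predetermined and obey the bounds on $\mathcal G$. Changing the signs of $\varepsilon_i$ and $v$ in it gives $\mathsf Q^-$ and $\mathcal E_r^-$. The sign $\zeta$ has the same law under $\mathsf P$ and $\mathsf Q^\pm$. Hence (b) follows from

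$$\mathsf P(\mathcal E_r^\zeta)\ge e^{-\Lambda-\mathrm o(L)}\{\mathsf Q^+(\mathcal E_r^+,\zeta=+)+\mathsf Q^-(\mathcal E_r^-,\zeta=-)\}\ge\tfrac12e^{-\Lambda-\mathrm o(L)} .$$

2. *The case $k\le L^{19/20}$.*

2.1. *The law.* Let $R=L^9$. Call $i$ *forced* if $R^{-2}\le t_i\le R$. Under $\mathsf Q^+$, each forced $\varepsilon_i$ is conditioned to lie in $[\mu_i,\mu_i+1]$, where

$$\mu_i=t_i+1\ \text{ if }t_i\le c/2,\qquad\mu_i=-(c-t_i)_+-2\ \text{ if }t_i>c/2 .$$

With $z_i=\min\{t_i,(c-t_i)_+\}$, this interval has probability at least $\varphi(z_i+2)$. There are $\mathrm O(k\log L)$ forced indices and $\sum_iz_i\le Ckc$. By Lemma A.1(c),

$$\log(d\mathsf Q^+/d\mathsf P)\le\sum_{i\text{ forced}}\{\ell(t_i)+2z_i+C\}\le\Lambda+Ckc+Ck\log L .$$

This is $\Lambda+\mathrm o(L)$, since $kc\le C(kL)^{1/2}$.

2.2. *The event.* Let $j$ be in the block with $t_j<1/R$. Restricted to indices in the block, the sum (B.2) takes at most $8B$ values. Let $\mathcal E_r^+$ be the event that all forced innovations lie in their intervals and that, for each such $j$, the distance from $-\varepsilon_j$ to these values is at least $L^{-7}$.

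These $\varepsilon_j$ have $\mathsf Q^+$-densities bounded by $C$. Thus $\mathsf Q^+(\mathcal E_r^+)\ge1-CB^2L^{-7}\to1$, and (B.3) holds.

2.3. *Invariance.* We show that on $\mathcal G\cap\mathcal E_r^+$ the map $\mathcal T$ preserves $\mathcal I=(-\infty,-L]\cup[1,\infty)$. This proves (a).

Let $v\in\mathcal I$. No index with $t_i>R$ is retained. For a forced index with $t_i>c/2$,

$$\varepsilon_i-v\tilde t_i\le-c-1+R/n<-c\quad\text{if }v\ge1,$$
$$\varepsilon_i-v\tilde t_i\ge-c/2-2+Lc/4>c\quad\text{if }v\le-L .$$

So every retained index has $t_i\le c/2$. If $S$ is empty, then $\mathcal T(v)=v$. Otherwise, let $j=\max S$ and distinguish three cases.

*Suppose $t_j\ge1/R$.* Each retained forced index has $\varepsilon_i-\tilde t_i\ge1/2$. Hence $\sum_S\tilde t_i(\varepsilon_i-\tilde t_i)\ge1/(4R)-CkLR^{-2}>0$, so that $\mathcal T(v)>1$.

*Suppose $n^{-12}\le t_j<1/R$.* By item 2.2, the numerator of $\mathcal T(v)$ is at least $t_jL^{-7}/4$ in absolute value. The denominator is at most $Ckt_j^2$. Hence $|\mathcal T(v)|\ge L^2/(Ck)\ge L$.

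*Suppose $t_j<n^{-12}$.* Then $|\tilde t_j|\le n^{-10}$, and Lemma B.1(b) gives $|\mathcal T(v)|\ge n$.

3. *The case $k>L^{19/20}$.* Put $H=L^{1/20}$, so that $k\ge H^{19}$ and $c^2\le CH$. We use Cramér's exponential tilting, see Dembo & Zeitouni (1998).

3.1. *The law.* Let $\theta=1+H^{-2}$ and $K_i(s)=\log\mathsf Ee^{st_i\chi(\varepsilon-t_i)}$. Call $i$ *tilted* if it is in the block and $t_i\ge1/n$. Define

$$\log\frac{d\mathsf Q^+}{d\mathsf P}=\sum_{i\text{ tilted}}\{\theta t_i\chi(\varepsilon_i-t_i)-K_i(\theta)\}. \tag{B.4}$$

By (3.1) and convexity, $\dot K_i(1)=0$ and $K_i(s)\ge K_i(1)=-\ell(t_i)$.

For $1\le s\le2$, the variance $\ddot K_i(s)$ is at most $c^2t_i^2$ times the $s$-tilted probability that $|\varepsilon-t_i|\le c$. When $t_i\ge16c$, this probability is at most $2e^{2ct_i}\Phi(c-t_i)\le2e^{-t_i^2/4}$. It follows that $\ddot K_i(s)\le Cc^2\omega(t_i)$ for all $i$, and so $\sum_i\ddot K_i(s)\le Ckc^4\le CLH$.

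Under $\mathsf Q^+$, the sum (B.4) therefore has variance at most $CLH$ and mean

$$\sum_i\{\theta\dot K_i(\theta)-K_i(\theta)\}=\sum_i\Big\{\ell(t_i)+\int_1^\theta s\ddot K_i(s)ds\Big\}\le\Lambda+CL/H .$$

By Chebyshev's inequality, (B.4) is at most $\Lambda+CL/H$ with $\mathsf Q^+$-probability tending to one, for a larger $C$.

3.2. *Densities.* For a tilted index, the density of $z=\varepsilon_i-t_i$ on $[-c,c]$ is

$$\varphi(z)\exp\{(\theta-1)t_iz-t_i^2/2-K_i(\theta)\}. \tag{B.5}$$

For $t_i\le H$ this is at most $C$. Outside $[-c,c]$, the density is at most $\varphi(z+t_i)/\mathsf g(t_i)\le Cc$, by the Mills ratio bound. For $t_i\le1$, we also have $K_i(\theta)\le\log\{1+\mathsf Ee^{\theta t_i(\varepsilon-t_i)}\}\le C$.

For every tilted index, the density of $\varepsilon_i$ at $y$ is at most $\varphi(y)\exp(2c|y|+Cc^2)$. This uses $\ell\le Cc^2$, and that $t_i\le|y|+c$ whenever $\chi(y-t_i)\neq0$. Hence $\mathsf Q^+(|\varepsilon_i|>H/2)\le e^{-H^2/C}$. With $\mathsf Q^+$-probability tending to one, $|\varepsilon_i|\le H/2$ throughout the block.

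3.3. *A grid.* Take the $\mathrm O(L^2)$ points $v_l=(1+1/L)^l\le V$, $l\ge0$. For a given $l$, put $s_i=v_lt_i$. With sums over the indices of the block that have $s_i\le H$, define, for $v'\in\{1,v_l\}$,

$$X_l(v')=\sum s_i(\varepsilon_i-v't_i)1_{(|\varepsilon_i-s_i|\le c)},\qquad Y_l=2H\sum s_i1_{(||\varepsilon_i-s_i|-c|\le2H/L)} .$$

The summands are independent and bounded by $CHs_i$, and $\sum s_i^2\le CkH^2$. By Hoeffding's inequality, each sum is within $kH^{-4}$ of its $\mathsf Q^+$-mean, except with probability at most $2\exp(-kH^{-12}/C)\le2\exp(-H^7/C)$.

Let $\mathcal E_r^+$ be the event that this holds for all $l$ and that the final bounds of items 3.1 and 3.2 hold. Then (B.3) is satisfied.

3.4. *The means.* We show that, under $\mathsf Q^+$,

$$\mathsf EY_l\le CkH^{-16},\qquad\mathsf EX_l(1)\ge kH^{-3},\qquad\mathsf EX_l(v_l)\le-k/C\ \text{ if }v_l\ge n^2 . \tag{B.6}$$

The first bound follows from the density bounds in item 3.2 and $\sum s_i\le CkH$.

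Let $\bar s=\min(1,c_0/2)$. At least $k/2$ indices of the block have $\bar s/2\le s_i\le\bar s$. If $v_l\ge n^2$, no index in the sums is tilted. Jensen's inequality and Lemma A.1(c) then give $\mathsf EX_l(v_l)\le-\sum\ell(s_i)\le-k/C$. This is the third bound.

For the second bound, write $\mathsf EX_l(1)=\sum s_ie_i$ with $e_i=\mathsf E(\varepsilon_i-t_i)1_{(|\varepsilon_i-s_i|\le c)}$. An index that is not tilted has $e_i\ge-t_i\ge-1/n$, so the negative contribution of such indices is $\mathrm o(1)$.

For a tilted index, $z=\varepsilon_i-t_i$ is integrated over $[d-c,d+c]$, where $d=s_i-t_i\ge0$. This interval consists of a possibly empty part $|z|\le c-d$, and a part where $z\ge0$. By (B.5), both parts contribute non-negatively, so $e_i\ge0$. It remains to find enough positive terms.

*Suppose $v_l\le c+2$.* The indices with $\bar s/2\le s_i\le\bar s$ are tilted, with $1/(Cc)\le t_i\le1$ and $c-d\ge c_0/2$. By (B.5), they have $e_i\ge(\theta-1)t_i/C$. Together they contribute at least $kH^{-2}/(Cc)\ge2kH^{-3}$.

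*Suppose $v_l>c+2$.* At least $k/(Cc)$ indices have $c+1\le s_i\le c+2$, and these have $t_i\le1$. The range of integration for $\varepsilon_i$ starts in $[1,2]$ and has length at least $2c_0$. On it, $\varepsilon_i\ge t_i$ and the density is at least $\varphi/C$. Thus $e_i\ge1/C$, and these indices contribute at least $k/C$. This proves (B.6).

3.5. *Invariance.* Work on $\mathcal G\cap\mathcal E_r^+$. Let $v\in[1,V]$, with $v_l\le v<(1+1/L)v_l$. No index with $s_i>H$ is retained. The other indices of the block have $|v\tilde t_i-s_i|\le2H/L$. Hence, for $v'\in\{1,v_l\}$,

$$\Big|v_l\sum_{i\in S}\tilde t_i(\varepsilon_i-v'\tilde t_i)-X_l(v')\Big|\le Y_l+\mathrm o(1).$$

By (B.6), we get $v_l\sum_S\tilde t_i(\varepsilon_i-\tilde t_i)\ge1$, so that $\mathcal T(v)>1$. If $v_l\ge n^2$, we get in the same way that $\mathcal T(v)<v_l\le V$. If $v_l<n^2$, then $\sum_S\tilde t_i\varepsilon_i\ge n^{-2}$, and the Cauchy–Schwarz inequality gives

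$$\mathcal T(v)\le\sum_{i\in S}\varepsilon_i^2\Big/\sum_{i\in S}\tilde t_i\varepsilon_i\le n^3L^2<V .$$

Thus $\mathcal T$ preserves $[1,V]$, which proves (a). □

### B.4 Stalling

*Proof of Theorem 4.2.* Let $M=\lceil L^2/\pi_n\rceil=e^{\Lambda+\mathrm o(L)}$.

1. *Truncated maps.* Let $T_r$ be the map (2.2) computed only from the observations that have $t_i<1/n$ in the notation of block $r$. On $\mathcal G$, no other observation is retained when $|b|>V|a_r|$. So $T(b)=T_r(b)$ for such $b$.

2. *Finitely many paths.* Fix $r$ such that block $r+M$ lies within the sample, and suppose $|b_0|>V|a_r|$. If $S(b_0)$ is empty, the iteration is constant. Otherwise, on $\mathcal G$, $b_1=T_r(b_0)$ belongs to a list of at most $4n$ values determined by $\mathcal F_{(2r+1)B}$. Moreover, $|b_1|>|a_r|>V|a_{r+1}|$ by Lemma B.1(b).

3. *Each path meets a trap.* Fix an entry of the list and let $r<s\le r+M$. Iterate $T_s$ from this entry. Let $\zeta_s$ be the sign of $b/a_s$ at the first iterate $b$ with $|b|\le V|a_s|$. Set $\zeta_s=+$ if there is no such iterate or if it is zero.

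This sign satisfies the condition in Lemma B.2(b) for block $s$. By successive conditioning, the probability that none of the events $\mathcal E_s^{\zeta_s}$ occurs is at most $(1-\pi_n)^M\le e^{-L^2}$.

Suppose $\mathcal G\cap\mathcal E_s^{\zeta_s}$ occurs. Either the actual iteration from this entry stays above $V|a_s|$ in absolute value, or it has a first iterate with $|b|\le V|a_s|$. That iterate has $\zeta_sb/a_s\in[1,V]$, by item 1 and Lemma B.1(b). Lemma B.2(a) then keeps it at or above $|a_s|$ in absolute value.

Take a union bound over the at most $4n^2$ choices of $r$ and of the entry. With probability tending to one, for all admissible $r$ and all $b_0$,

$$|b_0|>V|a_r|\quad\Longrightarrow\quad\inf_m|b_m|\ge|a_{r+M}| . \tag{B.7}$$

4. *Conversion to deficits.* Let $\Delta=n^\epsilon e^\Lambda$. Only starting values $|b_0|\le1$ with $D(b_0)>\Delta$ need to be considered. Let $r\ge1$ be the least integer with $V|a_r|<|b_0|$. Then $|a_r|\ge|b_0|\rho^{-2B}/V$. This follows from minimality if $r>1$, and from $|W|\le n$ if $r=1$. Since $V\le\rho^{2B}$ and $2B(M+2)\le\Delta/2$ for large $n$,

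$$|a_{r+M}|\ge|b_0|\rho^{-2B(M+2)}\ge|b_0|\rho^{-\Delta/2}\ge N\rho^{\Delta/2}.$$

On $\mathcal G$ we also have $|a_{r+M}|\le\bar\rho n\rho^{-2(r+M)B}$. Hence

$$2(r+M)B\le n-\Delta/2+k\log(\bar\rho nk)\le n-B,$$

so block $r+M$ lies within the sample. Thus (B.7) applies and gives $\inf_mD(b_m)\ge D(b_0)-\Delta/2$. □
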